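# A SHARP THRESHOLD FOR THE CAPACITY–DELAY TRADE-OFF IN CONGESTED NETWORKS

Claude

*Autonomous unpublished manuscript*

Bonnans and Haddou analyzed minimum-delay routing near congestion through a problem that trades the delay, weighted by $\varepsilon$, against a scalar capacity increase $t$. We determine how far the optimal $t$ behaves like a barrier path. Suppose that the nominal capacities are positive and that their relative growth rates lie in $[0,1]$. While the optimal value is at most 8, the optimal $t$ is unique, continuous in $\varepsilon$, and computable to any accuracy in polynomial time, for any number of commodities. The constant 8 is best possible. For each $c>8$, on single-commodity networks with $p$ arcs and optimal value at most $c$, the path can have $2^{\Omega(p)}$ jumps. Unless P = NP, the best factor within which the optimal $t$ can be approximated on these networks in polynomial time is $\Theta(p^{1/4})$.

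*Key words.* Minimum-delay routing, capacity expansion, inverse barrier, hidden convexity, hardness of approximation.

**1. Introduction.** Consider a packet-switched network whose demands can be routed only by saturating some arcs. To obtain a finite delay, the capacities $\gamma$ are raised to $\gamma+t\omega$. Bonnans and Haddou (2000) expanded the minimum delay and the optimal flows for small $t$. They worked with a problem $(P_\varepsilon)$ that minimizes $t$ plus $\varepsilon$ times the delay, and treated its solutions as the path of a partial inverse barrier method. For each fixed network they proved that $t(\varepsilon)=\tau^*\sqrt\varepsilon+o(\varepsilon)$, and they used this relation to exchange the parameters $\varepsilon$ and $t$.

Unlike the usual barrier problems, $(P_\varepsilon)$ is not convex, because $t$ appears in the numerators of the delay. Its solutions need not form a curve, and some values of $t$ may correspond to no $\varepsilon$. We ask how far from the congested limit the correspondence between the two parameters survives, and how far any efficiently computable formula for $t(\varepsilon)$ can remain accurate.

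Choose the unit of $t$ so that $0\le\omega\le\gamma$. We show that $(P_\varepsilon)$ has a convex reformulation as long as its optimal value is at most 8. In that range $\varepsilon\mapsto t(\varepsilon)$ is a homeomorphism and can be evaluated in polynomial time (Theorem 4.3).

Our main results are the matching lower bounds. For every $c>8$ we construct single-commodity networks with $p$ arcs, $\tau^*=1$, $\varepsilon=\Theta(1/p)$ and optimal value at most $c$, on which it is NP-hard to tell whether $t(\varepsilon)$ has the predicted order $\sqrt\varepsilon$ or exceeds a positive constant (Theorem 6.4). The resulting inapproximability factor, of order $p^{1/4}$, is attained by an algorithm. The same construction gives paths with exponentially many jumps (Theorem 6.5).

Joint optimization of capacities and flows has long been known to be nonconvex when each arc has its own design variable; see Gerla and Kleinrock (1977) and, for convex relaxations, Mahey, Phong, and Luna (2001). Hardness results for related design problems with equilibrium flows are due to Bhaskar, Ligett, and Schulman (2014) and Gairing, Harks, and Klimm (2017). They also use many design variables, whereas $(P_\varepsilon)$ has one. We know of no earlier threshold or complexity result for $(P_\varepsilon)$.

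The combinatorial ingredient of our reduction, Lemma 5.3, combines known ideas, and we claim no novelty for it. Its graph is the nested network of Zadeh (1973) in the form used by Disser and Skutella (2018), who also encode PARTITION in two perturbed copies. Its telescoping identity follows the proof by Pardalos and Vavasis (1991) that quadratic programming with one negative eigenvalue is NP-hard. Our work consists in realizing this ingredient with delay costs alone, amplifying its exponentially small effect into a large displacement of $t(\varepsilon)$, and doing so arbitrarily close to the value 8.

After stating the problems in §2, we estimate the derivatives of the minimum delay in §3 and prove the positive results in §4. The components of the construction are described in §5 and assembled in §6. In §7 we find the threshold for uniqueness when all capacities grow at comparable rates.

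NOTATIONS. Inequalities between vectors are componentwise, and $v(P)$ is the optimal value of a problem $(P)$. In algorithmic statements the data are rational and written in binary. A number $\hat t$ approximates $t$ *within a factor* $\varrho$ if $t/\varrho\le\hat t\le\varrho t$.

**2. The routing problem and the trade-off problem.** Let $A$ be the incidence matrix of a directed graph with $p$ arcs, parallel arcs being allowed, and let $b^1,\dots,b^K$ be the demand vectors. The total flows form the polyhedron

$$\mathcal F:=\Big\{\sum_k x^k:\ Ax^k=b^k,\ x^k\ge0,\ k=1,\dots,K\Big\}.$$

With $\gamma(t):=\gamma+t\omega$, the routing problem is

$$(PR_t)\qquad \operatorname*{Min}_y\ \sum_i\frac{\gamma_i(t)}{\gamma_i(t)-y_i},\qquad y\in\mathcal F,\quad y<\gamma(t).$$

We write $V(t)$ for its value. The trade-off problem of Bonnans and Haddou is

$$(P_\varepsilon)\qquad \operatorname*{Min}_{y,\ t>0}\ f_\varepsilon(y,t):=t+\varepsilon\sum_i\frac{\gamma_i(t)}{\gamma_i(t)-y_i},\qquad y\in\mathcal F,\quad y<\gamma(t).$$

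It amounts to minimizing $\varphi_\varepsilon(t):=t+\varepsilon V(t)$. Uniqueness of a solution always refers to $(y,t)$, and not to the decomposition of $y$ into commodities. Our hypotheses are:

(H1) $\gamma>0$ and $0\le\omega\le\gamma$.

(H2) Some $y\in\mathcal F$ satisfies $y\le\gamma$, none satisfies $y<\gamma$, and $(PR_t)$ is feasible for all $t>0$.

The second is the congestion hypothesis of Bonnans and Haddou. In the first, $\omega\le\gamma$ is only a normalization. Indeed, with $r:=\max_i\omega_i/\gamma_i$, replacing $(t,\omega,\varepsilon)$ by $(rt,\omega/r,r\varepsilon)$ multiplies the cost by $r$.

**3. Preliminary estimates.** The cost of $(PR_t)$ is strictly convex with compact level sets, so there is a unique solution $y(t)$. Set

$$q_i:=\frac{\gamma_i(t)}{\gamma_i(t)-y_i(t)}\ge1,\qquad r_i:=\frac{\omega_i}{\gamma_i(t)}\le\frac1{1+t}.$$

Then $V=\sum_iq_i$. We also use the following functions of $t$:

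$$G:=\sum_ir_iq_i(q_i-1),\qquad L:=\sum_ir_iq_i,\qquad Q:=\sum_ir_i^2q_i\le\frac L{1+t}.$$

LEMMA 3.1. *The function $V$ is continuously differentiable and $-V'=G\ge t^{-2}$. Problem $(P_\varepsilon)$ has a solution, and every optimal $t$ satisfies*

$$\varepsilon G(t)=1,\qquad \sqrt\varepsilon\le t\le v(P_\varepsilon).\tag{3.1}$$

PROOF. A flow that is feasible for one value of $t$ remains feasible nearby, so $V$ is locally bounded. Locally, the minimization can therefore be restricted to a fixed compact set on which the cost is smooth. As the minimizer is unique, it is continuous in $t$, and Danskin's formula gives

$$V'=-\sum_i\frac{\omega_iy_i}{(\gamma_i(t)-y_i)^2}=-G.$$

This part of the argument does not use congestion.

By (H2), some arc has $y_i\ge\gamma_i$, and hence $0<\gamma_i(t)-y_i\le t\omega_i$. This arc alone gives $G\ge t^{-2}$ and $V\ge t^{-1}$. Thus $\varphi_\varepsilon$ attains its minimum, and (3.1) follows from $\varphi_\varepsilon'=0$. □

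LEMMA 3.2. *Let $\Gamma:=[(2G+L)^2-VQ]/(2V)$. If $\Gamma\ge\mu$ on an interval, then $V'(t)-\mu t$ is nondecreasing on that interval.*

PROOF. Fix $t$, and let $\pi_i:=q_i^2/\gamma_i(t)$ be the marginal costs at $y(t)$. Optimality gives $\pi^T(y(t+h)-y(t))\ge0$, so

$$\pi^T\big(\gamma(t+h)-y(t+h)\big)\le V+h(G+L).$$

By the Cauchy–Schwarz inequality, for small $|h|$,

$$V(t+h)\ge\frac{\big(\sum_iq_i\sqrt{1+r_ih}\,\big)^2}{V+h(G+L)}=V-Gh+\tfrac12\Gamma h^2+O(|h|^3).\tag{3.2}$$

Here we used $\sum_iq_i\sqrt{1+r_ih}=V+Lh/2-Qh^2/8+O(|h|^3)$. The lower symmetric second derivative of the continuous function $V(t)-\mu t^2/2$ is thus nonnegative. By Schwarz's classical criterion, this function is convex. □

LEMMA 3.3. *Suppose that $\bar t$ is optimal for no $\varepsilon$, that all optimal $t$ for $\varepsilon'$ are below $\bar t$, and that all those for $\varepsilon''$ are above $\bar t$. Then some $\varepsilon\in(\varepsilon',\varepsilon'')$ has optimal $t$ on both sides of $\bar t$, and every selection of optimal $t$ jumps at this $\varepsilon$.*

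PROOF. Adding the optimality inequalities for $t/\varepsilon+V(t)$ at two values of $\varepsilon$ shows that every selection is nondecreasing. Consider the set of $\varepsilon\in[\varepsilon',\varepsilon'']$ having an optimal $t\le\bar t$, and the set having an optimal $t\ge\bar t$. By (3.1) and continuity both are closed. They are nonempty and cover the interval, so they meet. □

**4. The path below the threshold.** The constant 8 comes from the following multiplier.

LEMMA 4.1. *If $c\le8$, then $(4+t)^2(f_\varepsilon(y,t)-c)$ is, on the feasible set of $(P_\varepsilon)$, the sum of a convex function of $(y,t)$ and a strictly convex function of $t$.*

PROOF. For $r\in[0,1]$, the positive function $\phi_r(t):=(4+t)\sqrt{1+rt}$ satisfies

$$\phi_r''(t)=\frac{r(4-4r+3rt)}{4(1+rt)^{3/2}}\ge0.$$

Arc $i$ contributes $\varepsilon\gamma_i\phi_r(t)^2/(\gamma_i(t)-y_i)$, with $r=\omega_i/\gamma_i$. This is convex because $(u,x)\mapsto u^2/x$ is convex and increasing in $u$ for $u,x>0$. The remaining term $(4+t)^2(t-c)$ has second derivative $6t+2(8-c)>0$. □

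Computing the solution requires a quantitative statement.

LEMMA 4.2. *Fix a rational $c\ge8$. Suppose that $v(P_\varepsilon)\le c$, and that either $c=8$ or $\varepsilon p\le1/(8c^2)$. Then the optimal $t$ is unique and can be computed within $2^{-k}$ in time polynomial in $k$ and the input length.*

PROOF. Put $\underline t:=\min(1,\varepsilon)$, and consider the half-line $J:=\{t\ge\underline t:\varepsilon V(t)\le c\}$. We first find $\mu>0$ such that

$$t\in J\ \text{ and }\ \varphi_\varepsilon'(t)\le\mu\quad\Longrightarrow\quad\varepsilon\Gamma(t)\ge\mu.\tag{4.1}$$

If $c=8$, take $\mu:=\underline t/100$. The premises give $\varepsilon G\ge1-\mu$, so $\varepsilon G\cdot(1+t)\ge1+\underline t/2$. Therefore

$$VQ\le\frac{8GL}{\varepsilon G\cdot(1+t)}\le\frac{(2G+L)^2}{1+\underline t/2},\qquad \varepsilon\Gamma\ge\frac{2(\varepsilon G)^2}{\varepsilon V}\cdot\frac{\underline t}3\ge\mu.$$

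In the other case take $\mu:=1/(4c)$. Now $\varepsilon G\ge1/2$, so $V\le2cG$ and $p\le G/(4c^2)$. By the Cauchy–Schwarz inequality, $Q\le L\le p+\sqrt{pG}\le G/c$. Hence $\Gamma\ge2G^2/V-Q/2\ge G/(2c)$, which proves (4.1).

Let $t^\circ$ be optimal. By (3.1), $t^\circ\in J$ and $\varepsilon V(t^\circ)\le c-\underline t$. By Lemma 3.2, $\varphi_\varepsilon'$ increases at rate at least $\mu$ on each subinterval of $J$ where it is below $\mu$. Once it reaches $\mu$, it cannot fall below $\mu$ again. Thus, on $J$, the derivative has the sign of $t-t^\circ$ and

$$|\varphi_\varepsilon'(t)|\ge\mu\min(1,|t-t^\circ|).\tag{4.2}$$

This proves uniqueness.

For rational $t$, the value $V(t)$ can be computed to any number of bits in polynomial time. Indeed, linear programming gives a feasible flow and an upper bound $\bar V$ of polynomial length. After adding the constraints $y\le(1-1/\bar V)\gamma(t)$, we minimize a Lipschitz convex function over a rational polytope by the ellipsoid method (Grötschel, Lovász, and Schrijver 1988).

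We now bisect $[\underline t,c]$, with $h:=2^{-k-2}$. At a midpoint $t$, evaluating $\varepsilon V(t)$ within $\underline t/4$ certifies either that $\varepsilon V(t)>c-\underline t$, and hence $t<t^\circ$, or that $t\in J$. In the latter case, (4.2) shows that $\varphi_\varepsilon(t+h)-\varphi_\varepsilon(t)$ is at least $\mu h^2/2$ if $t\ge t^\circ$, and at most $-\mu h^2/2$ if $t+h\le t^\circ$. Evaluating this difference within $\mu h^2/4$ certifies either $t^\circ>t$ or $t^\circ<t+h$. Each step replaces an interval of length $l$ by one of length at most $l/2+h$, which proves the claim. □

THEOREM 4.3. *Assume* (H1) *and* (H2).

(i) *Let $\bar\varepsilon$ be defined by $v(P_{\bar\varepsilon})=8$. For $\varepsilon\le\bar\varepsilon$, problem $(P_\varepsilon)$ has a unique solution. The map $\varepsilon\mapsto t(\varepsilon)$ is an increasing homeomorphism from $(0,\bar\varepsilon]$ onto $(0,t(\bar\varepsilon)]$, and it can be evaluated to $k$ bits in polynomial time.*

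(ii) *For each rational $c>8$, there is a polynomial-time algorithm that approximates every optimal $t$ within a factor $2c\,p^{1/4}$ whenever $v(P_\varepsilon)\le c$.*

PROOF. (i) The concave function $\varepsilon\mapsto v(P_\varepsilon)$ increases strictly from 0 to $+\infty$, so $\bar\varepsilon$ is well defined. With $c=v(P_\varepsilon)$, the function in Lemma 4.1 is nonnegative and vanishes exactly at the solutions. Hence $t$, and then $y$, is unique. Uniqueness and (3.1) give continuity. Also by (3.1), the map is injective and tends to 0 with $\varepsilon$. Lemma 4.2 gives the algorithm.

(ii) If $\varepsilon p\le1/(8c^2)$, use Lemma 4.2. Otherwise (3.1) places every optimal $t$ in $[c^{-1}(8p)^{-1/2},c]$, and it suffices to return a rational number close to $(8p)^{-1/4}$. □

**5. Components of the construction.** A *block* is a single-commodity network satisfying (H1). Multiplying its demand, $\gamma$ and $\omega$ by a common constant does not change its value function. We may therefore give several blocks the same demand and connect them in series, which adds their value functions.

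The *bottleneck* is a single arc whose demand equals $\gamma=\omega$. Its value function is $1+1/t$. All other blocks below are uncongested at $t=0$. A series connection containing one bottleneck thus satisfies (H2). It has $G(t)=t^{-2}+O(1)$ as $t\downarrow0$, so that $\tau^*=1$.

We use one elementary formula. Suppose that two parallel arcs have capacities $u_1^2,u_2^2$ and total residual capacity $x$. By the Cauchy–Schwarz inequality,

$$\text{their minimum delay is at least }(u_1+u_2)^2/x.\tag{5.1}$$

Equality holds if $x\le(u_1+u_2)\min(u_1,u_2)$, with residuals proportional to $u_1,u_2$. Otherwise the smaller arc is unused at the optimum.

The first block creates two distant minima at a level just above 8. For a rational $\xi\in(1,6/5)$, set

$$a:=2\xi+1,\qquad B:=\frac{\xi(\xi^2+3\xi+1)}a,\qquad\kappa:=\frac{\xi(\xi+1)^2}a,$$

$$c_0:=a^2-1=4\xi(\xi+1),\qquad t_1:=\xi^2-1.$$

The *double well* consists of two parallel arcs with capacities $a^2$ and $1+t$, and has demand $a^2-B$. Let $w$ be its value function.

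LEMMA 5.1. *With $u:=\sqrt{1+t}$,*

$$t+\kappa w(t)\ge c_0+\frac{(a+u)(u-1)(u-\xi)^2}{u^2+B},$$

*with equality for $0\le t\le c_0$. In particular $w''(t_1)>0$. As $\xi\downarrow1$, we have $c_0\to8$ and $\kappa w''(t_1)\to0$.*

PROOF. By (5.1), $w\ge(a+u)^2/(u^2+B)$. Equality holds for $1\le u\le a$, since $B\le a$. The relations $\kappa+B=\xi^2+2\xi$ and $a(B-\kappa)=\xi^2$ give

$$\kappa(a+u)+(u-a)(u^2+B)=(u-1)(u-\xi)^2.$$

Multiplying by $(a+u)/(u^2+B)$ yields the formula. Differentiating it twice at $t_1$, we obtain

$$\kappa w''(t_1)=\frac{(a+\xi)(\xi-1)}{2\xi^2(\xi^2+B)}.\qquad\square$$

The second block removes curvature near a chosen point. Let $0<10\rho<t_*<1$ and $\beta\in[1/5,1/2]$. The *switch* consists of two parallel arcs with capacities 1 and $\chi:=1+\beta(t-t_*)$, and has demand $\rho$. It satisfies (H1) because $1-\beta t_*\ge\beta$. Let $S$ be its value function.

LEMMA 5.2. *The function $S$ is continuously differentiable, $S=2+O(\rho)$, and*

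$$S(t_*)=\frac4{2-\rho},\qquad S'(t_*)=-\frac{2\beta\rho}{(2-\rho)^2}.$$

*There is an interval $J_*$, containing $[t_*-\rho,t_*+\rho]$ and contained in $[t_*-10\rho,t_*+10\rho]$, in whose interior $S''=-\beta^2/4+O(\rho)$. The function $S$ is constant to the left of $J_*$ and convex to its right. The implied constants are absolute.*

PROOF. Differentiability follows as in Lemma 3.1. By (5.1), $S=(1+\sqrt\chi)^2/(1+\chi-\rho)$ when $(1-\rho)^2\le\chi$ and $\chi-\sqrt\chi\le\rho$. These conditions define $J_*$. They hold if $|\chi-1|\le\rho$, and they imply $|\chi-1|\le2\rho$. The expression for $S$ is smooth in $(\chi,\rho)$, and its second derivative in $\chi$ at $(1,0)$ is $-1/4$. To the left of $J_*$ we have $S=1+1/(1-\rho)$, and to the right $S=1+\chi/(\chi-\rho)$. □

The third block carries an instance of the NP-complete problem PARTITION (Garey and Johnson 1979): given integers $e_1,\dots,e_n\ge0$, can signs be chosen so that $\sum_k\pm e_k=0$?

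LEMMA 5.3. *One can construct in polynomial time a connected acyclic transshipment network with $4n+4$ nodes, $8n+2$ arcs, integer supplies and a nonempty flow polytope $Y$, together with a marked arc and an affine function $\ell(y)=\ell(0)+\sum_i\ell_iy_i$ with integer coefficients. Here $\ell_i\ge0$, and $\ell_i=0$ on the marked arc. With $F(y)$ the flow on the marked arc and $g:=\ell-2F^2$, the following hold.*

(i) *$\min_Yg=0$ if the instance has a partition, and $\min_Yg\ge1$ otherwise.*

(ii) *If all $e_k=0$, then $X:=\{F(y):y\in Y,\ g(y)=0\}$ consists of $2^n$ integers.*

(iii) *There are integers $1\le h_i\le2n$, equal to 1 on the marked arc, such that $\sum_ih_iy_i$ is constant on $Y$.*

PROOF. Put $E:=1+\sum_ke_k$, $e_{n+1}:=0$ and $d_k:=4^kE+e_k$. For $k=0,\dots,n$, take a node $k^+$ with supply $d_{k+1}$ and a node $k^-$ with demand $d_{k+1}$. For $k\ge1$, add the four arcs $(k-1)^+\to k^\pm$ and $k^\pm\to(k-1)^-$. Make a second copy of this network with $d_k':=4^kE$ in place of $d_k$. Join the node $n^+$ of each copy to the node $n^-$ of the other, and mark one of these two arcs. Both carry the same flow $F$.

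Give $k^+$ height $k$ and $k^-$ height $2n+1-k$. The height increments along the arcs are positive, so the network is acyclic, and they satisfy (iii).

In the first copy, let $F_k$ be the flow from $(k-1)^+$ into $\{k^+,k^-\}$, and put $F_{n+1}:=F$. The nodes of index less than $k$ have zero net supply, so $F_k$ is also the flow from $\{k^+,k^-\}$ into $(k-1)^-$. Conservation at the nodes $k^+$ gives

$$F_1=d_1,\qquad|D_k|\le F_k,\quad\text{where }D_k:=F_{k+1}-d_{k+1},\quad k=1,\dots,n.$$

Conversely, any such sequence is realized by putting $(F_k+D_k)/2$ on $(k-1)^+\to k^+$ and $k^-\to(k-1)^-$, and $(F_k-D_k)/2$ on the other two arcs. Taking $D_k=0$ in both copies shows that $Y\ne\emptyset$. Moreover,

$$0\le\sum_{k=1}^n(F_k^2-D_k^2)=d_1^2+\sum_{k=1}^n(2d_{k+1}F_{k+1}-d_{k+1}^2)-F^2.$$

Define $g$ as the sum of this expression over both copies, charging the linear terms in $F$ to the unmarked joining arc.

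We have $g=0$ exactly when $D_k=\pm F_k$ throughout. All signs are admissible within a copy, since $d_{k+1}>\sum_{j\le k}d_j$, and likewise for $d'$. The values of $F$ at zeros of $g$ are therefore the common elements of

$$\Big\{d_{n+1}+\sum_{k\le n}\pm d_k\Big\}\quad\text{and}\quad\Big\{d_{n+1}+\sum_{k\le n}\pm d_k'\Big\}.$$

A common element makes some sum $\sum\pm e_k$ a multiple of $E$, hence zero. Conversely, a partition gives a common element. Finally, $g$ is concave and $Y$ has integer vertices, so $\min_Yg$ is a nonnegative integer. This proves (i) and (ii). □

Let $R$ be 400 times an integer, of polynomial length, that bounds the number of arcs, the total supply, the absolute values of the coefficients of $\ell$, and the values of $\ell$ on $Y$. Thus $F$ and $\ell$ take values in $[0,R/400]$ on $Y$. Define the concave piecewise affine function

$$\psi(z):=\min_{y\in Y}\{\ell(y)-zF(y)\}.$$

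Its slopes are integers, and

$$\frac{z^2}8+\psi(z)=\min_{y\in Y}\Big\{g(y)+\frac{(z-4F(y))^2}8\Big\},\tag{5.2}$$

where the minimum is attained at a vertex.

From here to the end of §6, $\eta>0$ is a small parameter, and *the constants in $O(\cdot)$ are bounded by a fixed polynomial in $R$*. We use the local coordinate

$$z(t):=\frac{t-t_*}{\eta^2(1+t)}.$$

LEMMA 5.4. *For rational $t_*\in(0,1)$ and rational $\eta\le1/R$, one can construct in polynomial time an acyclic block with $16n+10$ arcs whose value function satisfies, uniformly in $t\ge0$,*

$$H(t)=H_0+\eta^5\psi(z(t))+O(\eta^6)=24n+18+O(\eta^3).$$

*The constant $H_0$ is independent of $t$ and $t_*$.*

PROOF. Give arc $i$ of the transshipment network the capacity $1/k_i$, where

$$k_i:=\eta^3\frac{1+t_*}{1+t}\ \text{ on the marked arc},\qquad k_i:=\eta^3h_i+\eta^5\ell_i\ \text{ on the others}.$$

On the marked arc $k_i=\eta^3-\eta^5z(t)$. By Lemma 5.3(iii), $\min_Yk^Ty$ is a constant plus $\eta^5\psi(z(t))$. It is also $O(\eta^3)$.

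Add a source and a sink. For a node $j$ with signed supply $s_j$, put $q_j^\pm:=2\pm s_j/(6R)$. Add a *feeder* arc of constant capacity $R(q_j^+)^2$ from the source to $j$, and one of constant capacity $R(q_j^-)^2$ from $j$ to the sink. Call $R(q^2-q)$ the nominal flow of a feeder with parameter $q$. At this flow its cost is $q$ and its marginal cost is $1/R$. The two nominal flows at $j$ have total cost 4, and their difference is $s_j$. The demand of the block is the total nominal flow leaving the source.

Use the nominal flows together with a minimizer of $k^Ty$ on $Y$. Since $(1-k_iy_i)^{-1}=1+k_iy_i+O(\eta^6)$, we get

$$H(t)\le24n+18+\min_Yk^Ty+O(\eta^6).$$

For the reverse inequality, let $\pi$ be optimal dual potentials for this linear program, computed from an optimal spanning tree and vanishing at one node. Then $\|\pi\|_\infty\le\sum_ik_i=O(\eta^3)$. Consider any feasible flow in the block, and let $\delta$ be the deviation of its feeder flows from their nominal values.

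The components of $\delta$ sum to zero. Each feeder has capacity at most $5R$, so its cost has second derivative at least $2/(5R)^2$. The feeders therefore cost at least

$$16n+16+\|\delta\|_2^2/(5R)^2.$$

By $(1-k_iy_i)^{-1}\ge1+k_iy_i$ and weak duality, the other arcs cost at least

$$8n+2+\min_Yk^Ty-\|\pi\|_\infty\|\delta\|_1.$$

Minimizing the sum over $\delta$ loses only $O(\eta^6)$. □

**6. Lower bounds above the threshold.** Fix $c>8$. We use many double wells to create two competing minima. Switches flatten the right minimum until its depth is decided by the block of Lemma 5.4. We then adjust the left minimum to lie between the depths corresponding to the two answers.

We begin with constants that depend only on $c$. Write $w_2:=w''(t_1)$ and $\Phi_\theta(t):=t+\theta w(t)$. Choose $\xi$ such that $c_0+100\kappa w_2<c$. By Lemma 5.1, $\Phi_\kappa$ is minimal only at 0 and $t_1$, tends to infinity, and has a positive derivative at 0. Also $w$ is bounded.

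We can therefore fix a rational $t_0>0$, a compact interval $I\subset(t_0,1)$ with $t_1$ in its interior, and $\zeta\in(0,1)$ with the following properties. On $I$ we have $w_2/2\le w''\le2w_2$, and whenever $|\theta-\kappa|\le\zeta$,

$$\begin{gathered}\Phi_\theta'\ge\zeta\ \text{ on }[0,t_0],\qquad\Phi_\theta\ge\Phi_\theta(t_1)+\zeta\ \text{ outside }[0,t_0]\cup I,\\ \Phi_\theta(t_1)+100\theta w_2\le c-\zeta.\end{gathered}\tag{6.1}$$

Since $-1/w'(t_1)=\kappa$, we can also fix a closed interval $I_0\subset\operatorname{int}I$, with rational endpoints and $t_1$ in its interior, on which $|1/w'+\kappa|\le\zeta/2$.

Given an instance of PARTITION, set

$$M:=M_0n,\qquad M':=\lceil48Mw_2\rceil,\qquad\eta:=R^{-C_0},\qquad\rho:=R\eta^2.$$

First $M_0$, and then $C_0$, are chosen as sufficiently large integers depending only on $c$. The polynomial in our $O(\cdot)$ convention may depend on $c$ and $M_0$, but not on $C_0$. Hence $O(\eta)$ terms can be made smaller than any fixed negative power of $R$.

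Let $t_*\in I_0$ and $\sigma\in\{1/8,1/4\}$. Connect in series one bottleneck, $M$ double wells, $M'$ switches and the block of Lemma 5.4. The network has $p=\Theta(n)$ arcs, and

$$V=\tilde U+H,\qquad\tilde U:=U+M'S,\qquad U(t):=1+\frac1t+Mw(t).$$

The parameter $\beta$ of the switches is defined by

$$\frac{M'\beta^2}4=U''(t_*)-\frac{2\sigma\eta}{(1+t_*)^2}.\tag{6.2}$$

For large $M_0$, the right side lies in $[Mw_2/2,3Mw_2]$ and $M'\le49Mw_2$. Thus $\beta\in[1/5,1/2]$, as required.

Finally, for $0\le m\le R/400$, set

$$\lambda_*:=-\tilde U'(t_*),\qquad\lambda:=\lambda_*-\frac{m\eta^3}{1+t_*},\qquad\varepsilon:=\frac1\lambda.$$

The network does not depend on $m$. Problem $(P_\varepsilon)$ minimizes $\Psi(t):=\lambda t+V(t)$, which we compare with $\Psi_0:=\lambda t_*+\tilde U(t_*)+H_0$.

To obtain rational data, we take $t_*$ rational and round $\beta$ and $\lambda$ within $\eta^6$, keeping $\beta\in[1/5,1/2]$. This does not affect the proof of Lemma 6.1. It changes $\Psi$ by $O(\eta^6)$ on $(0,1]$, which is absorbed in the errors of Lemmas 6.2 and 6.3. We therefore calculate with the unrounded values.

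LEMMA 6.1. *We have $|\varepsilon M-\kappa|\le\zeta$ and $v(P_\varepsilon)\le c$. Every optimal $t$ belongs to $(0,t_0]\cup I$, and those in $(0,t_0]$ satisfy $t\le3\sqrt\varepsilon/\zeta$.*

PROOF. By Lemma 5.2, $\lambda/M=-w'(t_*)+1/(Mt_*^2)+O(\eta)$. This gives the first assertion. With $\theta:=\varepsilon M$, we have, uniformly in $t>0$,

$$\varphi_\varepsilon(t)=\Phi_\theta(t)+\frac\varepsilon t+\varepsilon(2M'+24n+19)+O(\eta).$$

The constant term is at most $98\theta w_2+43\theta/M_0$. Evaluating at $t_1$ and using (6.1), we see that $v(P_\varepsilon)\le c$ and that no point outside $(0,t_0]\cup I$ is optimal.

If $t\le t_0$ is optimal, compare it with $\sqrt\varepsilon$. As $\Phi_\theta'\le1$,

$$\zeta t\le\Phi_\theta(t)-\Phi_\theta(0)\le2\sqrt\varepsilon+O(\eta)\le3\sqrt\varepsilon.\qquad\square$$

LEMMA 6.2. *Let $t\in I$ and $z=z(t)$. If $|z|\le R/2$, then*

$$\eta^{-5}(\Psi(t)-\Psi_0)=\sigma z^2-mz+\psi(z)+O(\eta).\tag{6.3}$$

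*Every minimizer of $\Psi$ on $I$ satisfies $|z|\le R/2$.*

PROOF. By (6.2) and Lemma 5.2,

$$\tilde U''=\frac{2\sigma\eta}{(1+t_*)^2}+O(\eta^2)\quad\text{in the interior of }J_*.\tag{6.4}$$

If $|z|\le R/2$, then $|t-t_*|\le\rho$, so $t\in J_*$ and $t-t_*=\eta^2(1+t_*)z+O(\eta^4)$. Taylor's formula and Lemma 5.4 give (6.3).

On $I\setminus J_*$ we have $\tilde U''\ge U''\ge2$. Thus the lower bound in (6.4) holds almost everywhere on $I$. Integrate it twice, and use $1/2<(1+t)/(1+t_*)<2$ and $\psi(z)\ge-|z|R/400$. For $|z|>R/2$, we obtain

$$\eta^{-5}(\Psi(t)-\Psi_0)\ge\frac{z^2}{40}-\frac{3R|z|}{400}-O(\eta)\ge\frac{z^2}{100}-O(\eta)\ge R-1.$$

At $t_*$, on the other hand, (6.3) is at most $R/400+1$. □

We turn to the left minimum. Let $F_-:=\min_YF$, and let $\ell_-$ be the minimum of $\ell$ on the face $\{F=F_-\}$. Both are computable by linear programming. For real $t_*\in I_0$, define

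$$\Delta(t_*):=\min_{0<t\le t_0}\Big\{\lambda_*t+U(t)+M'S(0)+\eta^5\big(\ell_--F_-z(t)\big)\Big\}-\lambda_*t_*-\tilde U(t_*).$$

LEMMA 6.3. *We have*

$$\min_{(0,t_0]}\Psi=\Psi_0+\Delta(t_*)+O(m\eta^3+\eta^6).$$

*The function $\Delta$ is Lipschitz on $I_0$ with constant $O(1)$. It is less than $-1$ at the left endpoint and greater than 1 at the right endpoint.*

PROOF. For $t\le t_0$ we have $S(t)=S(0)$ and $z(t)\le-R$. Since the vertices of $Y$ are integral and $0\le\ell\le R/400$, it follows that $\psi(z)=\ell_--F_-z$. Lemma 5.4 now gives the first assertion.

By (6.2) and the formulas of Lemma 5.2, the quantities $\lambda_*$, $\tilde U(t_*)$ and $\eta^5z(t)$ have derivatives $O(1)$ with respect to $t_*$, while $S(0)$ does not depend on $t_*$. This gives the Lipschitz bound.

By (6.1), $w(t)-w'(t_*)t$ is increasing on $[0,t_0]$. To bound the minimum in $\Delta$, drop the term $1/t$ for a lower bound, and take $t=M^{-1/2}$ for an upper bound. We find that $\Delta(t_*)/M$ differs from

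$$w(0)-w(t_*)+t_*w'(t_*)$$

by at most $C_1M^{-1/2}+O(\eta)$, where $C_1$ is independent of $M_0$ and of the instance. The displayed function vanishes at $t_1$, because $\Phi_\kappa(0)=\Phi_\kappa(t_1)$ and $\Phi_\kappa'(t_1)=0$. Its derivative is $t_*w''(t_*)>0$. The endpoint inequalities follow for large $M_0$. □

THEOREM 6.4. *For every $c>8$ there are a constant $C$ and a polynomial-time reduction from* PARTITION *to instances of $(P_\varepsilon)$ on acyclic single-commodity networks satisfying* (H1), (H2) *and*

$$v(P_\varepsilon)\le c,\qquad\tau^*=1,\qquad 1/C\le\varepsilon p\le C,$$

*with the following property. If a partition exists, every optimal $t$ is at least $1/C$. Otherwise every optimal $t$ is at most $C\sqrt\varepsilon$.*

*Consequently, unless* P = NP, *no polynomial-time algorithm approximates an optimal $t$ within a factor $o(p^{1/4})$ on these instances.*

PROOF. Take $\sigma=1/8$ and $m=0$. For rational $t_*$, the inequality $\Delta(t_*)\le\eta^5/2$ is a first-order sentence over the reals with a fixed number of variables and a fixed number of polynomials of fixed degree. Such sentences are decidable in time polynomial in the length of their coefficients (Basu, Pollack, and Roy 2006). By Lemma 6.3, bisection of $I_0$ down to length $\eta^6$ therefore finds, in polynomial time, a rational $t_*$ with $\Delta(t_*)=\eta^5/2+O(\eta^6)$.

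For this $t_*$, Lemmas 6.2 and 6.3 and identity (5.2) give

$$\min_{(0,t_0]}\Psi=\Psi_0+\eta^5\big(\tfrac12+O(\eta)\big),\qquad\min_I\Psi=\Psi_0+\eta^5\big(\min_Yg+O(\eta)\big).$$

For the second equality, note that (5.2) attains its minimum at a point $z=4F\in[0,R/100]$, which corresponds to a point of $I$.

By Lemma 5.3(i), the right minimum is the smaller one if a partition exists, and the left one is the smaller otherwise. Lemma 6.1 gives the stated bounds. The two ranges for $t$ are separated by a ratio of at least $\sqrt p/C^{5/2}$. For large $p$, an approximation within a factor $o(p^{1/4})$ distinguishes them. □

THEOREM 6.5. *For every $c>8$ and $n\ge1$, there is an acyclic single-commodity network with $\Theta(n)$ arcs, satisfying* (H1) *and* (H2), *with the following property. For at least $2^n-1$ values of $\varepsilon$ with $v(P_\varepsilon)\le c$, the optimal $t$ is not unique, and every selection of optimal $t$ jumps at each of these values.*

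PROOF. Take all $e_k=0$ and $\sigma=1/4$, and let $t_*$ be the right endpoint of $I_0$. By Lemmas 6.1–6.3, for every admissible $m$ all optimal $t$ lie in the range of (6.3). The leading term there is

$$\frac{(z-4m)^2}8-2m^2+\Big[\frac{z^2}8+\psi(z)\Big].$$

If $m$ belongs to the set $X$ of Lemma 5.3(ii), the bracket is nonnegative and vanishes at $z=4m$. For the corresponding $\varepsilon$, every optimal $t$ thus satisfies $|z(t)-4m|<1$.

Let $m<m'$ be consecutive elements of $X$. Since $F$ is integral at vertices, (5.2) shows that $\psi(z)=2m^2-mz$ for $|z-4m|\le2$, and similarly for $m'$. Hence $\psi$ has a breakpoint $\bar z\in[4m+2,4m'-2]$. Its slope drops there by at least 1, so by concavity

$$\psi(\bar z+1)+\psi(\bar z-1)-2\psi(\bar z)\le-1.$$

Define $\bar t$ by $z(\bar t)=\bar z$, and put $h:=\eta^2(1+t_*)$. Then $z(\bar t\pm h)=\bar z\pm1+O(\eta^2)$, and (6.3) gives

$$V(\bar t+h)+V(\bar t-h)-2V(\bar t)\le\eta^5\big(\tfrac12-1+O(\eta)\big)<0.$$

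Thus $\bar t$ is optimal for no $\varepsilon$. Apply Lemma 3.3 to each of the $2^n-1$ consecutive pairs in $X$. The bound $v(P_\varepsilon)\le c$ follows from Lemma 6.1 and monotonicity in $\varepsilon$. □

**7. Extensions.** The preceding networks contain arcs whose capacity does not grow. When all capacities grow at comparable rates, the threshold for uniqueness is higher, and it can again be found exactly.

THEOREM 7.1. *Let $0\le\alpha<1$ and $c_\alpha:=8(1+\alpha)/(1-\alpha)^2$. Consider networks satisfying* (H1), (H2) *and $\omega\ge\alpha\gamma$. In the range $v(P_\varepsilon)\le c_\alpha$, the solution of $(P_\varepsilon)$ is unique and continuous in $\varepsilon$. For every $c>c_\alpha$, both properties fail for some single-commodity network of this class and some $\varepsilon$ with $v(P_\varepsilon)\le c$.*

PROOF. Put $s:=(1-\alpha)t/(1+\alpha t)$. For any smooth $\phi$,

$$\frac{d^2}{dt^2}\big[(1+\alpha t)\phi(s)\big]=\frac{(1-\alpha)^2}{(1+\alpha t)^3}\,\phi''(s).\tag{7.1}$$

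Multiply $f_\varepsilon-c$ by $(1+\alpha t)(4+s)^2$. The numerator of arc $i$ becomes $\gamma_i[(1+\alpha t)\phi_r(s)]^2$, where $r=(\omega_i/\gamma_i-\alpha)/(1-\alpha)\in[0,1]$. By (7.1), the arc terms are convex as in Lemma 4.1.

For the remaining term, $t=s/(1-\alpha-\alpha s)$ gives

$$\frac{d^2}{ds^2}\big[(4+s)^2(t-c)\big]>-2c+\frac{16}{1-\alpha}+\frac{32\alpha}{(1-\alpha)^2}=2(c_\alpha-c).$$

By (7.1), that term is strictly convex in $t$ when $c\le c_\alpha$. Uniqueness and continuity follow as in Theorem 4.3.

Now let $c>c_\alpha$. Take a block of parallel arcs with $\gamma_i=1$ and $\omega_i\in\{\alpha,1\}$, and let $\bar r$ be the mean of the $\omega_i$. At $t=0$, all arcs have the same $q_i=q$, and any $q>1$ can be obtained by choosing the demand. For this block at $t=0$,

$$L/V=\bar r,\qquad Q/V=(1+\alpha)\bar r-\alpha,\qquad G/V=\bar r(q-1).$$

All arcs are used for small $t$, so (3.2) is an equality. Hence $V''(0)<0$ if

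$$2G/V<\sqrt{(1+\alpha)\bar r-\alpha}-\bar r.$$

The right side has maximum $2/c_\alpha$, attained at $\bar r=(1+\alpha)/4+\alpha/(1+\alpha)\in(\alpha,1)$. We can thus choose the numbers of arcs and $q$ so that $V''(0)<0$ and $V/G<c$ at 0. For some $\bar t\in(0,1)$, the block then satisfies $V''(\bar t)<0$, and $t+V/G<c$ on $[0,\bar t]$.

Connect many copies of the block in series with a bottleneck. The inequality $V''(\bar t)<0$ persists, so $\bar t$ is never optimal. The inequality $t+V/G<c$ also persists on $(0,\bar t]$, because $V$ and $G$ are additive and the bottleneck has $V/G=t+t^2$.

By (3.1), an optimal $t$ satisfies $t+V/G=v(P_\varepsilon)$. It therefore exceeds $\bar t$ when $v(P_\varepsilon)=c$, whereas it is below $\bar t$ for small $\varepsilon$. Lemma 3.3 completes the proof. □

**8. Conclusion.** Under (H1) and (H2), the correspondence between $(P_\varepsilon)$ and $(PR_t)$, which Bonnans and Haddou established asymptotically, is exact and efficiently computable up to the optimal value 8. No larger constant preserves the correspondence, even for one commodity. Unless P = NP, no efficiently computable refinement of $\tau^*\sqrt\varepsilon$ approximates $t(\varepsilon)$ within a factor $o(p^{1/4})$ up to any larger value.

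The lower bound concerns the location of the optimum and uses numbers with polynomially many digits. The optimal value itself is easy to approximate on a geometric grid, since $\varphi_\varepsilon(t')\le(1+\delta)\varphi_\varepsilon(t)$ for $t\le t'\le(1+\delta)t$. For $\alpha>0$, Theorem 7.1 settles only uniqueness and continuity, and we have not determined whether NP-hardness also begins at $c_\alpha$.
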